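# Strategic choice of inscribed polyhedrons in ε-generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with an uncertain coupled constraint, each player may replace its convex uncertainty set by an inscribed polyhedron of its own choice. We ask how much a player gains from this choice when the Hausdorff error must not exceed δ. We consider strongly monotone games with $N$ players, compact convex action sets in $\mathbb R^n$ and a Slater point. If the equilibrium of the polyhedral game is played, then in smooth games with an interior equilibrium and a positive multiplier, a player whose opponents approximate much more finely gains $\kappa\sqrt\delta+o(\sqrt\delta)$, with an explicit κ. We then study schemes without payments that return a robustly feasible point with variational gap ε. On a normalized class of games, for $n\delta\le1$ and $CN\delta\le\varepsilon\le c$ with absolute constants $C,c$, the least worst-case gain of a scheme based on pseudo-gradients has order $\min\{\sqrt\delta,\ \delta\sqrt{Nn/\varepsilon}\}$. A distributed algorithm attains it. For fixed $N$ and $n$, the larger of gap and gain has optimal order $\delta^{2/3}$, even among schemes that know all costs.

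**Keywords:** Distributed algorithm; Generalized Nash equilibrium; Uncertainty; Manipulation

## 1. Introduction

Networked decision makers often compete for a shared resource, and the generalized Nash equilibrium (GNE) is the usual solution concept for such problems. When resource consumption is uncertain, the shared constraint has to hold for all parameters in given convex sets. Chen, Ming, Hong, and Yi (2021) replaced these sets by inscribed polyhedrons and designed a distributed algorithm for the resulting game. Afterwards, Xu, Chen, and Qi (2022) estimated the approximation error, while Fochesato, Fabiani, and Lygeros (2023) treated local and global polyhedral uncertainty. Guarantees against deviations in the actions were given by Pantazis, Fele, and Margellos (2023).

In the model of Chen et al. (2021), however, each player selects its polyhedron and keeps it private. The polyhedron affects the equilibrium, so it is a second strategic variable. A player can exploit it while obeying every update rule and every accuracy requirement.

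Manipulation has been studied for misreported gradients (Chen & Wang, 2026) and demands (Lou & Luo, 2026). It is also known that stability limits manipulation, as in the exponential mechanism (McSherry & Talwar, 2007) and in private convex programming (Hsu, Huang, Roth, & Wu, 2016). For a single strongly convex problem, the minimizer is Hölder-1/2 in the objective (Attouch & Wets, 1993). A Lipschitz approximate minimizer can be obtained by applying the Steiner point (Przesławski & Yost, 1989) to the ε-optimal set, which is Lipschitz in the objective (Rockafellar & Wets, 1998, Theorem 7.69). To our knowledge, neither the incentive to choose an approximation nor its optimal trade-off with equilibrium accuracy has been determined.

Our contributions are as follows.

- For regular games (Definition 3), we find the exact first-order value of choosing one's polyhedron against much finer opponents. It is $\kappa_i\sqrt\delta$, and $\kappa_i$ need not vanish as $N$ grows.
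- We show that, near every regular game with $\kappa_i>0$, any ε-accurate scheme admits a gain of order $\delta/\sqrt\varepsilon$ for small $\varepsilon\ge\delta$. For schemes based on pseudo-gradients, we prove a worst-case lower bound with the sharp dependence on $N$ and $n$.
- We give a distributed algorithm that matches this bound when ε is at least a constant times $N\delta$. It needs neither a potential function nor smooth uncertainty sets.

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 computes the gain and states the lower bounds. Section 5 presents the algorithm and an example, and Section 6 concludes.

## 2. Preliminaries

Write $\|\cdot\|$ for the Euclidean norm, $d_H$ for the Hausdorff metric, and $\sigma_C(x)=\max_{a\in C}a^Tx$ for the support function of a compact convex set $C$. Then
$$|\sigma_C(x)-\sigma_{C'}(x)|\le d_H(C,C')\|x\|,$$
and $\partial\sigma_C(x)$ consists of the maximizers of $a^Tx$ on $C$. If $C$ is a convex body with $C^2$ boundary of positive curvature, then $\sigma_C$ is $C^2$ away from the origin, $\nabla\sigma_C(x)^Tx=\sigma_C(x)$, and $\nabla^2\sigma_C(x)x=0$.

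For probability densities $p,p'$, Pinsker's inequality gives
$$\|p-p'\|_1^2\le\int(p-p')\log(p/p').$$
Integrals over a convex set use Lebesgue measure on its affine hull. The following estimate is known; see Kalai and Vempala (2006) for linear $V$.

**Lemma 1.** *Let $V$ be convex and continuous on a compact convex set $C\subset\mathbb R^n$, and let $p\propto e^{-V/\tau}$ on $C$, with $\tau>0$. Then $\mathbb E_pV\le\min_CV+n\tau$.*

**Proof.** Assume $\min V=V(0)=0$, and put $Z=\int_Ce^{-V/\tau}$. For $0<\lambda<1$, we have $\lambda C\subset C$ and $V(\lambda y)\le\lambda V(y)$. With Jensen's inequality,
$$Z\ge\lambda^n\int_Ce^{-\lambda V/\tau}\ge\lambda^nZe^{(1-\lambda)\mathbb E_pV/\tau}.$$
Take logarithms, divide by $1-\lambda$, and let $\lambda\to1$. ∎

## 3. Problem formulation

Let $N,n\ge2$. Player $i$ minimizes $J_i(x_i,x_{-i})$ over $x_i\in\Omega_i\subset\mathbb R^n$, subject to $\sum_ja_j^Tx_j\le b_0$ for all $a_j\in U_j$. With $\Omega=\prod_i\Omega_i$ and $U=(U_1,\dots,U_N)$, the robustly feasible set is
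$$X(U)=\{x\in\Omega:G_U(x)\le b_0\},\qquad G_U(x)=\sum_j\sigma_{U_j}(x_j).$$
Denote the pseudo-gradient by $F=col(F_1,\dots,F_N)$, where $F_i=\nabla_{x_i}J_i$.

**Assumption 1.** There are constants $r,\ell,\omega,\beta>0$ such that:

- $\Omega_i$ and $U_i$ are nonempty, compact and convex, and $\|x_i\|\le r$ on $\Omega_i$.
- $J_i$ is $\ell$-Lipschitz on Ω and differentiable in $x_i$. The map $F$ is Lipschitz and ω-strongly monotone on Ω.
- Some $\hat x\in\Omega$ satisfies $G_U(\hat x)\le b_0-N\beta$.

**Assumption 2.** The communication graph is undirected and connected, with Laplacian $L$. Each player observes the actions on which its cost depends.

Set $\bar\gamma=6r\ell/\beta$. The variational inequality $\mathrm{VI}(X(U),F)$ has a unique solution $x^*(U)$, the variational GNE (Facchinei & Pang, 2007). By Slater's condition, it has a multiplier $\gamma\ge0$ with
$$F(x^*)^T(x^*-y)\le\gamma\,(G_U(y)-b_0),\qquad y\in\Omega.\tag{1}$$
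All this remains true when the $U_i$ are replaced by nonempty compact convex subsets. For $x\in X(U)$, put
$$\mathrm{gap}(x)=\max_{y\in X(U)}F(x)^T(x-y).$$
A point of $X(U)$ is an ε-GNE if no feasible unilateral change lowers a player's cost by more than ε. Since $J_i$ is convex in $x_i$, the bound $\mathrm{gap}(x)\le\varepsilon$ makes $x$ an ε-GNE.

**Definition 1.** A polytope $R_i$ is an *admissible report* for $U_i$ if its vertices lie on the boundary of $U_i$ and $d_H(R_i,U_i)\le\delta$. The number of vertices is unrestricted.

**Definition 2.** A *scheme* φ maps reports $R=(R_1,\dots,R_N)$ to a possibly random point of Ω. It makes no payments and may use all data except the true sets $U_i$. It is *gradient-based* if it uses the costs only through $F$.

A scheme is *ε-accurate* on a family of games if, for every game in the family and all admissible reports, $\phi(R)\in X(U)$ and $\mathbb E\,\mathrm{gap}(\phi(R))\le\varepsilon$. Its *gain* on that family is
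$$\Gamma=\sup\big\{\mathbb EJ_i(\phi(R))-\mathbb EJ_i(\phi(R_i',R_{-i}))\big\},$$
taken over the games, the players, and the admissible $R$ and $R_i'$.

Thus players choose their polyhedrons freely and then follow the protocol. A report need not be disclosed, since it may enter only its owner's updates.

**Lemma 2.** *Under Assumption 1, $\omega\|x-x^*(U)\|^2\le\mathrm{gap}(x)$ on $X(U)$. For nonempty compact convex sets $U_j',U_j''\subseteq U_j$,*
$$\omega\|x^*(U')-x^*(U'')\|^2\le2\bar\gamma r\sum_jd_H(U_j',U_j'').\tag{2}$$

**Proof.** We have $\omega\|x-x^*\|^2\le(F(x)-F(x^*))^T(x-x^*)\le F(x)^T(x-x^*)$, which gives the first claim.

Taking $y=\hat x$ in (1) shows that the multipliers for $U'$ and $U''$ are at most $2r\ell/\beta\le\bar\gamma$. Write $x',x''$ for the two equilibria. Since $G_{U''}(x'')\le b_0$, (1) gives
$$F(x')^T(x'-x'')\le\bar\gamma r\sum_jd_H(U_j',U_j'').$$
Add the symmetric inequality and use strong monotonicity. ∎

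## 4. Strategic approximation

We proceed in three steps:

(i) compute the gain when $x^*(R)$ is played;

(ii) bound the gain of every accurate scheme near a given smooth game;

(iii) bound the worst-case gain in terms of $N$ and $n$.

The algorithm of Chen et al. (2021) seeks $x^*(R)$. This point violates the true constraint by at most $Nr\delta$. Since $X(U)\subseteq X(R)$, no player can profit there from a robustly feasible change of action. A change of polyhedron can be much more valuable.

**Definition 3.** A game is *regular* if:

- $x^*=x^*(U)$ lies in the interior of Ω, every $x_j^*$ is nonzero, and the multiplier $\gamma^*$ is positive;
- $F$ and all $J_j$ are $C^1$ near $x^*$;
- each $U_j$ is a convex body with $C^2$ boundary of positive curvature.

For a regular game, write $\sigma_j=\sigma_{U_j}$, $H_j=\nabla^2\sigma_j(x_j^*)$ and $a=\nabla G_U(x^*)$. Slater's condition gives $a\ne0$. The matrix $M=DF(x^*)+\gamma^*\mathrm{Diag}(H_1,\dots,H_N)$ has a positive definite symmetric part, so we may define
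$$S=M^{-1}-\frac{M^{-1}aa^TM^{-1}}{a^TM^{-1}a}.$$
The system $M\xi+a\zeta=f$, $a^T\xi=0$ has a unique solution, in which $\xi=Sf$. Let $E_i$ embed $\mathbb R^n$ as the $i$th block, and put
$$q_i=E_i^TS^T\nabla J_i(x^*),\qquad\kappa_i=\gamma^*\sqrt{2\|x_i^*\|\,q_i^TH_iq_i}.$$

**Theorem 1.** *Consider a regular game under Assumption 1. Suppose the opponents of player $i$ report inscribed polytopes with Hausdorff error $o(\delta)$. As $\delta\to0$,*
$$\inf_{R_i\text{ admissible}}J_i(x^*(R))=J_i(x^*)-\kappa_i\sqrt\delta+o(\sqrt\delta),$$
*whereas a report $R_i$ with error $o(\delta)$ yields the cost $J_i(x^*)+o(\sqrt\delta)$.*

The profitable report omits one thin cap. For a unit vector $u$, define the truncation
$$U_i(u,h)=\{y\in U_i:u^Ty\le\sigma_i(u)-h\}.$$

**Lemma 3.** *For a regular game, there is $h_0>0$ such that*
$$d_H(U_i(u,h),U_i(u,h'))\le h'-h$$
*for all unit $u$ and $0\le h\le h'\le h_0$. Each such truncation is a limit of polytopes contained in it whose vertices lie on $\partial U_i$.*

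**Proof.** By compactness and continuity of the outer normal, we can choose $h_0$ so that the normal has positive inner product with $u$ at every boundary point $y$ with $u^Ty\ge\sigma_i(u)-h_0$. A ray in direction $-u$ cannot leave $U_i$ at such a point. Moving points along these rays proves the distance bound.

A point of the truncation that is interior to $U_i$ is the midpoint of a segment in the truncation orthogonal to $u$. Hence all extreme points of the truncation lie on $\partial U_i$. Take convex hulls of finite nets of them. ∎

**Proof of Theorem 1.** By (2), errors $o(\delta)$ in the sets move the equilibrium by $o(\sqrt\delta)$. This proves the last assertion and allows us to replace $R_{-i}$ by $U_{-i}$.

*No report does better.* All estimates below are uniform in the admissible report $R_i$. By (2), $x=x^*(R_i,U_{-i})$ satisfies $x-x^*=O(\sqrt\delta)$, so $x$ is interior. Thus $F(x)+\gamma\alpha=0$, where $\alpha_j=\nabla\sigma_j(x_j)$ for $j\ne i$, and
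$$\alpha_i\in U_i,\qquad\alpha_i^Tx_i=\sigma_{R_i}(x_i)\ge\sigma_i(x_i)-\delta\|x_i\|.$$
Put $w=\alpha_i-\nabla\sigma_i(x_i)$. Expanding $\alpha_i^T(x_i+\sqrt\delta v)\le\sigma_i(x_i+\sqrt\delta v)$ gives, uniformly for bounded $v$,
$$w^Tv\le\sqrt\delta\,\big(\tfrac12v^TH_iv+\|x_i^*\|+o(1)\big).\tag{3}$$
This is the classical description of a thin cap by the Dupin indicatrix. In particular, $w=O(\sqrt\delta)$, and so $\gamma=\|F(x)\|/\|\alpha\|=\gamma^*+O(\sqrt\delta)$. The reported constraint is therefore active, and $G_U(x)=b_0+O(\delta)$. Linearization gives
$$M(x-x^*)+a(\gamma-\gamma^*)=-\gamma^*E_iw+o(\sqrt\delta),\qquad a^T(x-x^*)=O(\delta).$$
Hence $J_i(x)-J_i(x^*)=-\gamma^*q_i^Tw+o(\sqrt\delta)$. Using (3) with $v=cq_i$ and taking the infimum over fixed $c>0$ yields $\gamma^*q_i^Tw\le(\kappa_i+o(1))\sqrt\delta$.

*The bound is attained.* We may assume $\kappa_i>0$. Fix $0<\rho<1$, and let $v$ be the positive multiple of $q_i$ with $\frac12v^TH_iv=\rho^2\|x_i^*\|$. Consider
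$$F(x)+\gamma\alpha=0,\qquad\alpha^Tx=b_0,$$
where now $\alpha_i=\nabla\sigma_i(x_i+tv)$ and $\alpha_j=\nabla\sigma_j(x_j)$ for $j\ne i$. At $t=0$, the pair $(x^*,\gamma^*)$ is a solution. The Jacobian in $(x,\gamma)$ there is the invertible matrix $\begin{pmatrix}M&a\\a^T&0\end{pmatrix}$, and the derivative in $t$ is $col(\gamma^*E_iH_iv,0)$. The implicit function theorem gives a solution $x(t)=x^*-t\gamma^*SE_iH_iv+o(t)$ with positive multiplier.

Put $u=x_i(t)/\|x_i(t)\|$ and $h=\sigma_i(u)-\alpha_i^Tu$. Then $\alpha_i$ maximizes $u^Ty$ on $U_i(u,h)$, so $x(t)$ satisfies the first order conditions of the truncated game. Taylor expansion of $\sigma_i$ at $x_i(t)+tv$ evaluates $h$, and altogether
$$x(t)=x^*(U_i(u,h),U_{-i}),\qquad h=(\rho^2+o(1))t^2,\qquad J_i(x(t))=J_i(x^*)-\rho\kappa_it+o(t).\tag{4}$$
Take $t=\sqrt\delta$, and approximate $U_i(u,h)$ within $o(\delta)$ as in Lemma 3. This report is admissible for small δ. By (2), it yields the cost in (4) up to $o(\sqrt\delta)$. Finally, let $\rho\to1$. ∎

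We next ask whether another scheme can remove the incentive.

**Theorem 2.** *Consider a regular game under Assumption 1 with $\kappa_i>0$. There are $c,\varepsilon_0>0$ such that the following holds for $0<\delta\le\varepsilon\le\varepsilon_0$. Every scheme that is ε-accurate on the games $(U_i(u,h),U_{-i})$, $\|u\|=1$, $0\le h\le h_0$, has gain at least $c\,\delta/\sqrt\varepsilon$ on this family.*

**Proof.** Use (4) with $\rho=1/2$ and $t=A\sqrt\varepsilon$, where $A=1+16\ell/(\kappa_i\sqrt\omega)$. For small ε,
$$h\le\min\{t^2,h_0\},\qquad J_i(x^*)-J_i(x(t))\ge\kappa_it/4.$$
Let $K=\lceil2t^2/\delta\rceil\le3t^2/\delta$ and $W_k=U_i(u,kh/K)$ for $0\le k\le K$. Choose polytopes $R^k\subset W_k$ within $\delta/2$ of $W_k$, with vertices on $\partial U_i$. By Lemma 3, both $R^k$ and $R^{k+1}$ are admissible for $W_k$.

Fix admissible $R_{-i}$, and put $c_k=\mathbb EJ_i(\phi(R^k,R_{-i}))$. Accuracy and Lemma 2 give
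$$c_0-c_K\ge\kappa_it/4-2\ell\sqrt{\varepsilon/\omega}\ge\kappa_it/8.$$
Hence some $k$ satisfies $c_k-c_{k+1}\ge\kappa_i\delta/(24A\sqrt\varepsilon)$. This is a gain in the game with true set $W_k$. ∎

To track the dimensions, let $\mathcal C$ be the class of all games, for given $N$ and $n$, that satisfy Assumption 1 with $r=2$, $\ell=6$, $\omega=1/2$ and $\beta=1/3$. The next theorem is proved in Appendix A.

**Theorem 3.** *Let $0<\delta\le1/n$ and $0<\varepsilon\le10^{-5}$. Every scheme that is ε-accurate on $\mathcal C$ has gain*
$$\Gamma\ge\min\Big\{\frac{\sqrt\delta}4,\ \frac\delta{800}\sqrt{\frac D\varepsilon}\Big\}$$
*on $\mathcal C$, with $D=1$. If the scheme is gradient-based, this holds with $D=\lfloor N/2\rfloor(n-1)\ge Nn/6$. For $N=2$, both statements remain true if the scheme is only required to return an ε-GNE.*

## 5. Distributed algorithm and analysis

Player $i$ first tightens its report to $g_i=\sigma_{R_i}+r\delta$, so that
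$$\sigma_{U_i}\le g_i\le\sigma_{U_i}+r\delta\quad\text{on }\Omega_i.\tag{5}$$
For $\tau>0$, $\theta\in\mathbb R^n$ and $\eta>0$, let $p_i(\theta,\eta)$ be the density on $\Omega_i$ proportional to $e^{-(\theta^Ty+\eta g_i(y))/\tau}$. Define the action and the resource demand by
$$m_i(\theta,\eta)=\mathbb E_{p_i}y,\qquad s_i(\theta,\eta)=\mathbb E_{p_i}g_i+\tau/\eta.$$
Then $col(m_i,s_i)=-\nabla\Lambda_i$ for the smooth convex function
$$\Lambda_i(\theta,\eta)=\tau\log\int_{\Omega_i}e^{-(\theta^Ty+\eta g_i(y))/\tau}dy-\tau\log\eta.$$
This is the logit response of McKelvey and Palfrey (1995), or the entropic barrier of Bubeck and Eldan (2019), applied to the epigraph of $g_i$.

Call $(x,\gamma)$, with $\gamma>0$, a *regularized equilibrium* if
$$x_i=m_i(F_i(x),\gamma)\quad\text{for all }i,\qquad\sum_is_i(F_i(x),\gamma)=b_0.\tag{6}$$
Choose $b_i$ with $\sum_ib_i=b_0$. The following algorithm combines discounted mirror descent (Gao & Pavel, 2021) with the multiplier consensus used by Chen et al. (2021).

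**Algorithm 1** (for each player $i$).

*Initialization:* $\theta_i(0)\in\mathbb R^n$, $\eta_i(0)>0$, and $\gamma_i(0),\nu_i(0)\in\mathbb R$.

*Dynamics:*
$$\begin{aligned}
x_i&=m_i(\theta_i,\eta_i),\\
\dot\theta_i&=F_i(x)-\theta_i,\\
\dot\eta_i&=\gamma_i-\eta_i,\\
\dot\gamma_i&=s_i(\theta_i,\eta_i)-b_i-(L\gamma)_i-(L\nu)_i,\\
\dot\nu_i&=(L\gamma)_i.
\end{aligned}$$

**Remark 1.** The polyhedron remains private, and the local state has dimension $n+3$ for any number of facets. In exchange, each player evaluates expectations under a log-concave density in at most $n$ variables.

**Theorem 4.** *Under Assumption 1, let $r\delta\le\beta/2$ and $0<(n+1)\tau\le r\ell$. For admissible reports $R$, (6) has a unique solution $(x^\tau(R),\gamma^\tau(R))$. It satisfies $x^\tau(R)\in X(U)$ and*
$$\mathrm{gap}(x^\tau(R))\le N(n+1)\tau+\bar\gamma Nr\delta.\tag{7}$$
*If $R'$ is also admissible and $\delta_i=d_H(R_i,R_i')$, then*
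$$\omega\|x^\tau(R)-x^\tau(R')\|^2\le\min\Big\{2\bar\gamma r\sum_i\delta_i,\ \frac{\bar\gamma^2r^2}{2\tau}\sum_i\delta_i^2\Big\}.\tag{8}$$

**Proof.** *Existence and accuracy.* Suppose $x_i=m_i(F_i(x),\gamma)$ for all $i$, and $\sum_is_i\ge b_0$. Apply Lemma 1 to $F_i(x)^Ty+\gamma g_i(y)$ and sum over $i$ to obtain
$$F(x)^T(x-y)\le\gamma\Big(\sum_ig_i(y_i)-b_0\Big)+N(n+1)\tau,\qquad y\in\Omega.\tag{9}$$
At $y=\hat x$, (5) and (9) give $\gamma N\beta/2\le2Nr\ell+Nr\ell$. Thus $\gamma\le\bar\gamma$.

Choose $\gamma_0\in(0,\bar\gamma)$ so small that $\sum_is_i>b_0$ whenever $\gamma=\gamma_0$. This is possible because the $g_i$ are bounded. Let Π be the projection onto $[\gamma_0,2\bar\gamma]$. By Brouwer's theorem, the map
$$(x,\gamma)\mapsto\Big(col\big(m_i(F_i(x),\gamma)\big),\ \Pi\big(\gamma+\textstyle\sum_is_i(F_i(x),\gamma)-b_0\big)\Big)$$
has a fixed point in $\Omega\times[\gamma_0,2\bar\gamma]$. The choice of $\gamma_0$ excludes the lower endpoint. At the upper endpoint we would have $\sum_is_i\ge b_0$, contradicting $\gamma\le\bar\gamma$. So the fixed point solves (6).

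For any solution of (6), Jensen's inequality and (5) give $G_U(x)\le\sum_i\mathbb E_{p_i}g_i<b_0$. Taking $y\in X(U)$ in (9) proves (7).

*Stability.* Take solutions for $R$ and $R'$, and mark the second by primes. Put $f_i=g_i'-g_i$, so that $|f_i|\le r\delta_i$ on $\Omega_i$, and let $\Delta_i=\int(p_i-p_i')\log(p_i/p_i')$. The form of the densities gives
$$\tau\Delta_i+(F_i(x)-F_i(x'))^T(x_i-x_i')=\int(\gamma'g_i'-\gamma g_i)(p_i-p_i').$$
The right side equals
$$(\gamma'-\gamma)\big(\mathbb E_{p_i}g_i-\mathbb E_{p_i'}g_i'\big)+\gamma'\mathbb E_{p_i}f_i-\gamma\mathbb E_{p_i'}f_i.$$
By (6), $\sum_i(\mathbb E_{p_i}g_i-\mathbb E_{p_i'}g_i')=N\tau(1/\gamma'-1/\gamma)$. Summing over $i$, we get
$$\omega\|x-x'\|^2+\tau\sum_i\Big(\Delta_i+\frac{(\gamma'-\gamma)^2}{\gamma\gamma'}\Big)\le\sum_i\big(\gamma'\mathbb E_{p_i}f_i-\gamma\mathbb E_{p_i'}f_i\big).\tag{10}$$
For $R=R'$, this proves uniqueness. The $i$th term on the right is at most $2\bar\gamma r\delta_i$, which proves the first bound in (8). By Pinsker's inequality, the same term is also at most
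$$r\delta_i\big(|\gamma'-\gamma|+\gamma\sqrt{\Delta_i}\big)\le\tau\frac{(\gamma'-\gamma)^2}{\gamma\gamma'}+\tau\Delta_i+\frac{\bar\gamma^2r^2\delta_i^2}{2\tau}.$$
Substitution into (10) proves the second bound. ∎

**Theorem 5.** *Under Assumption 2 and the hypotheses of Theorem 4, every trajectory of Algorithm 1 exists for all $t\ge0$, is bounded, and satisfies $x(t)\to x^\tau(R)$.*

**Proof.** Let $w_i=col(\theta_i,\eta_i)$, $\bar w_i=col(F_i(x^\tau),\gamma^\tau)$ and $\bar s_i=s_i(\bar w_i)$. Since $\sum_i(\bar s_i-b_i)=0$ and the graph is connected, some $\bar\nu$ satisfies $L\bar\nu=\bar s-b$. Consider
$$V=\sum_i\big[\Lambda_i(w_i)-\Lambda_i(\bar w_i)-\nabla\Lambda_i(\bar w_i)^T(w_i-\bar w_i)\big]+\tfrac12\|\gamma-\gamma^\tau\mathbf 1\|^2+\tfrac12\|\nu-\bar\nu\|^2.$$
Along the dynamics, the terms $\pm(s-\bar s)^T(\gamma-\gamma^\tau\mathbf 1)$ and $\pm(\nu-\bar\nu)^TL\gamma$ cancel. This leaves
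$$\begin{aligned}
\dot V&=-(x-x^\tau)^T(F(x)-F(x^\tau))-\gamma^TL\gamma-\sum_i(\nabla\Lambda_i(w_i)-\nabla\Lambda_i(\bar w_i))^T(w_i-\bar w_i)\\
&\le-\omega\|x-x^\tau\|^2.
\end{aligned}$$
Hence γ and ν are bounded. Since $\Lambda_i+\tau\log\eta_i$ is convex, the $i$th bracket in $V$ is at least $\tau(\eta_i/\gamma^\tau-1-\log(\eta_i/\gamma^\tau))$. So $\eta_i$ stays in a compact subset of $(0,\infty)$. Also, $\theta_i$ is bounded because $F$ is bounded on Ω.

The vector field is locally Lipschitz, so the trajectory exists for all $t\ge0$. LaSalle's invariance principle gives $x(t)\to x^\tau$. ∎

Two admissible reports for the same set are within δ of each other. Thus Theorem 4 with $\tau=\varepsilon/(2N(n+1))$, together with Theorem 3, yields the optimal trade-off.

**Corollary 1.** *Under Assumption 1, let $2\bar\gamma rN\delta\le\varepsilon\le2r\ell N$. Then $R\mapsto x^\tau(R)$ is a gradient-based ε-accurate scheme with*
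$$\Gamma\le\ell\min\Big\{\sqrt{\frac{2\bar\gamma r\delta}\omega},\ \bar\gamma r\delta\sqrt{\frac{N(n+1)}{\omega\varepsilon}}\Big\}.$$
*Consequently, on the class $\mathcal C$:*

- *For $n\delta\le1$ and $864N\delta\le\varepsilon\le10^{-5}$, the least gain of a gradient-based ε-accurate scheme equals $\min\{\sqrt\delta,\delta\sqrt{Nn/\varepsilon}\}$ up to absolute constant factors.*
- *For fixed $N,n$ and $\delta\to0$, the infimum of $\max\{\varepsilon,\Gamma\}$ over all ε and all ε-accurate schemes is $\Theta(\delta^{2/3})$.*

For the last statement, apply both bounds at $\varepsilon=\delta^{2/3}$, noting that a more accurate scheme is also $\delta^{2/3}$-accurate.

**Example 1.** Let $\Omega_j=[-5,15]^2$, $J_j=\frac12\|x_j-(3,1)\|^2$ and $b_0=2N$, and let $U_j$ be the unit disc centered at $(1,1)$. Then $x_j^*=(1,0)$, $\gamma^*=1$, $\nabla\sigma_j(x_j^*)=(2,1)$ and $H_j=\mathrm{Diag}(0,1)$. Hence
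$$q_i=-(1-1/N)\,(2,\tfrac12),\qquad\kappa_i=(1-1/N)/\sqrt2.$$
Suppose δ is the error $1-\cos(\pi/k)$ of a regular $k$-gon. By Theorem 1, the gain is asymptotic to $(1-1/N)\pi/(2k)$, although δ has order $k^{-2}$. The coefficient increases with $N$, since the player profits from a larger share of the resource and need not move its price. Under Algorithm 1, gap and gain can both be made $O(k^{-4/3})$ for fixed $N$.

## 6. Conclusion

The freedom to choose a δ-accurate inscribed polyhedron can be worth order $\sqrt\delta$ to a player. For fixed dimensions, entropic regularization reduces the larger of this gain and the variational gap to order $\delta^{2/3}$, and no scheme without payments does better in the worst case.

Two refinements remain open. If only an ε-GNE is required, our bounds match for two players, but we have not determined the dependence on $N$. For schemes that use the full cost functions, we have not determined the dependence on $N$ and $n$.

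## Appendix A. Proof of Theorem 3

*Step 1: The games.* Let $m=\lfloor N/2\rfloor$ and $b_0=m$, and let each $\Omega_i$ be the ball of radius 2. Form $m$ pairs, each with a leader $i$ and a follower $i'$, and costs
$$J_i=\tfrac12\|x_i-2e_1\|^2+\psi_i^Tx_{i'},\qquad J_{i'}=\tfrac12\|x_{i'}-x_i\|^2,\qquad\|\psi_i\|\le1.$$
A remaining player has cost $\frac12\|x_j\|^2$. All players other than the leaders have uncertainty set $\{0\}$. For any sets of the leaders, these games lie in $\mathcal C$, with $\hat x=0$. The map $F$ does not depend on the $\psi_i$.

Put $d=n-1$ and $D=md$ in the gradient-based case, and $d=D=1$ otherwise. Set
$$\lambda=\max\{\sqrt\delta/2,\ 100\sqrt{\varepsilon/D}\},\qquad\varrho=d\lambda^2\le1/4.$$
For $y\in\mathbb R^d$, let $P(y)=col(1-\|y\|^2/2,\ y,\ 0)\in\mathbb R^n$, where the last block may be empty. For $z\in[-\lambda,\lambda]^d$, define
$$R(z)=\mathrm{conv}\{P(y):y_j\in\{-3\lambda,z_j,3\lambda\}\text{ for all }j\}.$$

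*Step 2: Equilibria at the corners.* For $\xi\in\{\pm1\}^{md}$, give leader $i$ the set $R(\lambda\xi_i)$. We claim that the variational GNE is
$$x_i^*=x_{i'}^*=2e_1-\gamma P(\lambda\xi_i),\qquad\gamma=\frac{1-\varrho}{1+\varrho^2/4}\in[0.7,1],$$
with a remaining player at 0.

These points lie in the balls, and the first coordinate $t$ of $x_i^*$ is at least 1. Maximizing $P(y)^Tx_i^*$ amounts to choosing each $y_j$ nearest to $-\gamma\lambda\xi_{ij}/t$. This number is within $2\lambda$ of $\lambda\xi_{ij}$ and at least $2\lambda$ from $\pm3\lambda$. Hence $P(\lambda\xi_i)$ is a maximizer, and its value is $2-\varrho-\gamma(1+\varrho^2/4)=1$. The first order conditions therefore hold, which proves the claim.

Each of these polytopes is admissible for itself. When they are reported, the output satisfies
$$\mathbb E\|\phi-x^*\|^2\le10\varepsilon.\tag{A.1}$$
For an ε-accurate scheme, this follows from Lemma 2. For $N=2$, the constraint involves only the leader. An ε-GNE then satisfies $\|x_1-x_1^*\|^2\le2\varepsilon$ and $\|x_2-x_1\|^2\le2\varepsilon$ by strong convexity, which again gives (A.1).

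*Step 3: Subdividing an edge.* Let $K=\lceil4\lambda^2/\delta\rceil\le8\lambda^2/\delta$. Suppose $z,z'$ differ only in coordinate $j$, by $2\lambda/K$. Then $z_j'$ lies between $z_j$ and some $e\in\{\pm3\lambda\}$. Interpolating between the corresponding two vertices of $R(z)$ reproduces any new vertex of $R(z')$, except for an error in the first coordinate of
$$\tfrac12|z_j'-z_j|\,|e-z_j'|\le4\lambda^2/K\le\delta.$$
By symmetry, both polytopes are within δ of $W=\mathrm{conv}(R(z)\cup R(z'))$. Their vertices lie on a strictly convex paraboloid, so they are extreme points of $W$. Hence both reports are admissible for $W$.

Thus any two corners that differ in one sign are joined by $K$ steps, each a switch in either direction between admissible reports in a game of $\mathcal C$.

*Step 4: Arbitrary schemes.* Take $\psi_1=e_2$, and two corners that differ only in the sign of leader 1. Its equilibrium costs at these corners differ by $2\gamma\lambda$. By (A.1), its expected costs under φ differ by at least
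$$2\gamma\lambda-12\sqrt{10\varepsilon}\ge\lambda.$$
One of the $K$ steps therefore gives a gain of at least $\lambda/K$.

*Step 5: Gradient-based schemes.* Let $v(\xi)\in\mathbb R^D$ collect the expected last $d$ coordinates of the followers' outputs. It does not depend on the $\psi_i$. By (A.1), $\|v(\xi)+\gamma\lambda\xi\|\le\sqrt{10\varepsilon}$, so
$$-\xi^Tv(\xi)\ge\gamma\lambda D-\sqrt{10\varepsilon D}.$$
Average over ξ, pairing the two ends of each edge of the cube. We obtain an index $(i,j)$ and an edge in that direction along which $v_{ij}$ changes by at least $2(\gamma\lambda-\sqrt{10\varepsilon/D})\ge\lambda$.

In one of the $K$ steps along this edge, the expected coordinate $j+1$ of follower $i'$ changes by at least $\lambda/K$. For one of the choices $\psi_i=\pm e_{j+1}$, the expected cost of leader $i$ then changes by at least $\lambda/K$ in absolute value. Switching in the favorable direction gives that gain.

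In both cases $\Gamma\ge\lambda/K\ge\delta/(8\lambda)$, which is the asserted bound. ∎

## References

Attouch, H., & Wets, R. J.-B. (1993). Quantitative stability of variational systems II. A framework for nonlinear conditioning. *SIAM Journal on Optimization*, 3, 359–381.

Bubeck, S., & Eldan, R. (2019). The entropic barrier: Exponential families, log-concave geometry, and self-concordance. *Mathematics of Operations Research*, 44, 264–276.

Chen, G., Ming, Y., Hong, Y., & Yi, P. (2021). Distributed algorithm for ε-generalized Nash equilibria with uncertain coupled constraints. *Automatica*, 123, 109313.

Chen, Z., & Wang, Y. (2026). Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees. arXiv:2603.27962.

Facchinei, F., & Pang, J.-S. (2007). *Finite-dimensional variational inequalities and complementarity problems*. Springer.

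Fochesato, M., Fabiani, F., & Lygeros, J. (2023). Generalized uncertain Nash games: Reformulation and robust equilibrium seeking. arXiv:2304.03052.

Gao, B., & Pavel, L. (2021). Continuous-time discounted mirror descent dynamics in monotone concave games. *IEEE Transactions on Automatic Control*, 66. arXiv:1912.03460.

Hsu, J., Huang, Z., Roth, A., & Wu, Z. S. (2016). Jointly private convex programming. In *Proceedings of SODA*.

Kalai, A. T., & Vempala, S. (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31, 253–266.

Lou, Y., & Luo, J. (2026). The price of strategyproofness in fair multi-resource allocation for cloud computing. arXiv:2609.38034.

McKelvey, R. D., & Palfrey, T. R. (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10, 6–38.

McSherry, F., & Talwar, K. (2007). Mechanism design via differential privacy. In *Proceedings of FOCS*.

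Pantazis, G., Fele, F., & Margellos, K. (2023). A priori data-driven robustness guarantees on strategic deviations from generalised Nash equilibria. arXiv:2304.05308.

Przesławski, K., & Yost, D. (1989). Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal*, 36, 113–134.

Rockafellar, R. T., & Wets, R. J.-B. (1998). *Variational analysis*. Springer.

Xu, G., Chen, G., & Qi, H. (2022). Algorithm design and approximation analysis on distributed robust game. arXiv:2204.01548.
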